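\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{problem}{Problem}
\newtheorem*{question}{Question}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ball}{\mathcal{B}_2^d}
\newcommand{\Kt}{\tilde K}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}

\title{The Entrywise Condition Number of Sinkhorn Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast algorithms for quadratic transport replace the Gaussian kernel matrix by a low-rank matrix whose entries are accurate in relative terms, and then apply Sinkhorn scaling. We ask whether the entries of the resulting coupling are also accurate in relative terms. For general marginals, the standard arguments lose a factor that is either linear in the number of points or exponential in the inverse temperature $\eta$. We show that the loss is controlled by the rank. At kernels of rank $r$, the worst-case entrywise condition number of Sinkhorn scaling lies between $3r$ and $4r$. For the quadratic cost on the unit ball of $\RR^d$, we determine the optimal Lipschitz constant of the entropic potentials in the uniform norm. It is $\Theta(\eta^{d/2})$ for small perturbations of the cost, and $\Theta(\eta^{(d-1)/2})$ for perturbations of the marginals in $W_\infty$. Neither bound assumes any regularity of the marginals.
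\end{abstract}

\section{Introduction}

A positive matrix $K$ has a unique rescaling $\Pi(K)=D_1KD_2$, by positive diagonal matrices, whose row and column sums are two prescribed distributions~\cite{Sin67}. This rescaling is called the Sinkhorn projection. When $K_{ij}=e^{-\eta\|x_i-y_j\|^2}$, it is the optimal coupling for entropically regularized quadratic transport~\cite{Cut13}.

Altschuler, Bach, Rudi and Weed~\cite{ABRW18} obtained a near-linear time algorithm for the $2$-Wasserstein distance by scaling a low-rank surrogate $\Kt$ in place of $K$. They arrange that $\log\Kt$ is entrywise close to $\log K$, and deduce that the output has nearly optimal cost. In later work~\cite[Proposition~2]{ABRN19} they proved
\begin{equation}\label{eq:tv}
\|\Pi(K)-\Pi(\Kt)\|_1\le\|\log K-\log\Kt\|_\infty .
\end{equation}

Here the input is controlled entry by entry, but the output only on average. Inequality~\eqref{eq:tv} says nothing about where a given point of small mass is sent, or about the dual potential at that point. These are the quantities needed to transfer a label along a coupling or to differentiate the transport cost with respect to a weight. Contraction in Hilbert's projective metric~\cite{FL89} does control them, but loses a factor $e^{\Theta(\eta)}$, and approximating the unregularized problem requires $\eta$ to be large.

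\begin{question}
By how much can Sinkhorn scaling amplify an entrywise relative error?
\end{question}

We show that the amplification is at most proportional to the rank. Thus the property that makes the algorithm of~\cite{ABRW18} fast also makes its scaling problem well conditioned. For Gaussian kernels, we find the exact order of the amplification.

\subsection{Problem statement}

Let $\p\in\RR^m$ and $\q\in\RR^n$ be positive probability vectors, and let $\Pi$ be the Sinkhorn projection with these marginals. Logarithms of matrices are entrywise.

\begin{problem}
Bound $\|\log\Pi(K)-\log\Pi(\Kt)\|_\infty$ in terms of $\|\log K-\log\Kt\|_\infty$, uniformly in $m$, $n$, $\p$ and $\q$.
\end{problem}

In the geometric setting, $\p$ and $\q$ may be any distributions on the Euclidean unit ball $\ball$. Given a continuous cost $c$ and $\eta>0$, the \emph{entropic potentials} are the continuous functions $f,g$ on $\ball$ satisfying
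\begin{equation}\label{eq:sch}
e^{-\eta f(x)}=\int e^{\eta(g(y)-c(x,y))}\,d\q(y),\qquad
e^{-\eta g(y)}=\int e^{\eta(f(x)-c(x,y))}\,d\p(x).
\end{equation}
They exist, and their sum $U_{c,\p,\q}(x,y):=f(x)+g(y)$ is unique~\cite{Nut21}. If $\p$ and $\q$ have finitely many atoms $x_i$ and $y_j$, and $K_{ij}=e^{-\eta c(x_i,y_j)}$, then
\begin{equation}\label{eq:PU}
\Pi(K)_{ij}=\p_i\q_j\,K_{ij}\,e^{\eta U(x_i,y_j)}.
\end{equation}
So entrywise control of the coupling amounts to uniform control of $U$. In this setting we can also move the points.

\begin{problem}
For $c(x,y)=\|x-y\|^2$, find the best Lipschitz constant of $U_{c,\p,\q}$ in the uniform norm under perturbations of the cost, and under perturbations of the marginals in $W_\infty$.
\end{problem}

Recall that $W_\infty(\p,\tilde\p)$ is the least $\alpha$ for which some coupling moves no mass farther than $\alpha$. No $W_k$ with $k<\infty$ admits a constant polynomial in $\eta$. To see this, let $\p=\q$ be uniform on $\{-1,1\}$, let $\eta\ge1$, and form $\tilde\q$ by moving mass $e^{-2\eta}$ from $-1$ to $1$. The mass that the coupling sends from $-1$ to $1$ rises from at most $e^{-4\eta}/2$ to at least $e^{-2\eta}$. By~\eqref{eq:PU}, $U(-1,1)$ changes by at least $2$, although $W_k(\q,\tilde\q)=2e^{-2\eta/k}$.

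\subsection{Our results}

\begin{theorem}[Informal]
At a positive kernel of rank $r$, Sinkhorn scaling amplifies infinitesimal entrywise relative errors by a factor of at most $4r$, and bounded ones by $O(r)$. The factor $4r$ cannot be replaced by anything less than $3r$.
\end{theorem}

The rank here is the ordinary one. The factors may have entries of both signs, as the Taylor features in~\cite{ABRW18} do.

\begin{theorem}[Informal]
Fix $d$. Over all distributions on $\ball$, the best Lipschitz constant of the entropic potentials for the quadratic cost is $\Theta(\eta^{d/2})$ for perturbations of the cost of size at most $1/\eta$. It is $\Theta(\eta^{(d-1)/2})$ for perturbations of the marginals in $W_\infty$.
\end{theorem}

Theorems~\ref{thm:rank} and~\ref{thm:gauss} give the precise statements. They imply that, in fixed dimension, every entry of the entropic coupling is preserved within a factor $1\pm O(\eps)$ if the kernel is approximated to relative error $\eps\eta^{-d/2}$, or if the points are rounded to a grid of mesh $\eps\eta^{-(d+1)/2}$. This holds however many points there are and however small their masses.

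\subsection{Our techniques}

Regard the coupling as a bipartite electrical network. The sensitivity of its $(s,t)$ entry is governed by the unit current from row $s$ to column $t$, and specifically by the total amount of current on all edges. The spectral gap of the network can be exponentially small, so we do not use it. We use instead that current flows downhill: when the vertices are sorted by voltage, only one unit crosses each level.

If the conductance matrix has rank $r$, then the matrix of currents has rank at most $2r$. On the other hand, a large total current that crosses each level only once must be concentrated near the diagonal in the voltage order. This forces its rank to be large.

For the quadratic cost, we place the edge $(i,j)$ at the point $x_i+y_j$ and join consecutive edges of the current by segments. If two segments pass within $O(\eta^{-1/2})$ of each other, then the network has a shortcut between them. We deduce that only $O(1)$ current passes through any ball of radius $\eta^{-1/2}$. By a volume comparison, the current takes $O(\eta^{d/2})$ steps and has Euclidean length $O(\eta^{(d-1)/2})$. These two quantities give the two Lipschitz constants. A Peano curve with gaps between its folds attains both.

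\subsection{Related work}

The closest predecessor is~\eqref{eq:tv}. Other results in averaged metrics include those of Eckstein and Nutz~\cite{EN22} for perturbations of the cost and the marginals, and the Hellinger bound of Duan, Lyu and Powell~\cite{DLP26}. Divol, Niles-Weed and Pooladian~\cite{DNP25} show that entropic maps are $O(\eta)$-Lipschitz from $W_2$ to $L^2(\p)$. These results do not control individual entries in relative terms.

Uniform stability of the potentials under changes of the marginals was proved by Carlier and Laborde~\cite{CL20}, by Deligiannidis, De Bortoli and Doucet~\cite{DDD24}, and by Carlier, Chizat and Laborde~\cite{CCL24}. Their constants are implicit or exponential in $\eta$. The two-point example above shows that exponential dependence is unavoidable for the perturbations they allow. Polynomial estimates on potentials and on Sinkhorn's algorithm have been obtained when a marginal is regular, for instance log-concave or with density bounded above and below on a convex set~\cite{Del22,CDV24}. We are not aware of an earlier uniform bound that is polynomial in $\eta$ and holds for all marginals.

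The linearized scaling problem is a weighted least squares problem on a graph. It is classical that such problems have condition numbers bounded independently of the weights~\cite{Ste89,Vav94}; here this gives $O(\min(m,n))$. The $\ell_1$ length of electrical flows has been bounded in terms of expansion~\cite{KM11} and on average over edges~\cite{SRS18}. Our bounds hold for every pair of terminals and need no expansion. The change of variables $(x,y)\mapsto x+y$ is due to Minty~\cite{Min62}, and has been used in transport to prove rectifiability~\cite{MPW12} and to estimate the entropic cost~\cite{CPT23}. Our extremal curve adapts the classical constructions of Peano and Osgood; see~\cite{Sag94}.

\section{Preliminaries}

For a matrix $A$, let $\|A\|_\infty=\max_{ij}|A_{ij}|$ and $\|A\|_1=\sum_{ij}|A_{ij}|$. We write $\langle A,B\rangle=\sum_{ij}A_{ij}B_{ij}$. Inequalities between matrices are entrywise. Vectors carry the Euclidean norm, $\bone$ is the all-ones vector, and $\be_s$ is a standard basis vector. An \emph{edge} is a pair $e=(i,j)$ consisting of a row and a column.

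\subsection{Currents}

\begin{fact}[{see \cite[Chapter~2]{LP16}}]\label{fact:current}
Let $P\ge0$ be a matrix whose bipartite support graph is connected, and fix a row $s$ and a column $t$. There is a unique matrix of the form
\[
F_{ij}=P_{ij}(\phi_i-\psi_j)\qquad\text{with}\qquad F\bone=\be_s,\quad F^\top\bone=\be_t .
\]
It depends continuously on $P$ and is unchanged when $P$ is multiplied by a positive scalar. It minimizes the energy $\sum_{ij}F_{ij}^2/P_{ij}$ among matrices that have these row and column sums and vanish where $P$ does. The largest of the voltages $\phi_i,\psi_j$ is $\phi_s$.
\end{fact}

We call $F$ the \emph{current} of $P$ from $s$ to $t$. Let $I_{ij}$ denote the closed interval with endpoints $\phi_i$ and $\psi_j$.

\begin{lemma}\label{lem:cut}
For every $\tau\in\RR$, we have $\sum_{e:\,\tau\in I_e}|F_e|\le2$.
\end{lemma}
\begin{proof}
The quantity $F_{ij}[\sgn(\phi_i-\tau)-\sgn(\psi_j-\tau)]$ is nonnegative, and it is at least $|F_{ij}|$ if $\tau\in I_{ij}$. Its sum over all edges is $\sgn(\phi_s-\tau)-\sgn(\psi_t-\tau)\le2$.
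\end{proof}

\subsection{Differentiating the Sinkhorn projection}

\begin{lemma}\label{lem:diff}
Let $K(u)$ be a $C^1$ path of positive matrices. Put $P=\Pi(K(u))$ and $E=\frac{d}{du}\log K(u)$, and let $F$ be the current of $P$ from $s$ to $t$. Then
\[
\frac{d}{du}\log P_{st}=E_{st}-\langle F,E\rangle .
\]
\end{lemma}
\begin{proof}
Write $P_{ij}=K_{ij}e^{-a_i-b_j}$. Up to signs, the Jacobian of the marginals with respect to $(a,b)$ is the Laplacian of a connected graph. By the implicit function theorem, $(a,b)$ is therefore $C^1$ in $u$ under the normalization $b_1=0$. Since the marginals are constant, the matrix with entries $P_{ij}(E_{ij}-a_i'-b_j')$ has zero row and column sums. Multiplying these entries by $\phi_i-\psi_j$ and summing gives $\langle F,E\rangle-a_s'-b_t'=0$.
\end{proof}

When the path comes from varying the cost or the points, Lemma~\ref{lem:diff} and~\eqref{eq:PU} give the total derivative
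\begin{equation}\label{eq:dU}
\frac{d}{du}\big[U(x_s,y_t)\big]=-\eta^{-1}\langle F,E\rangle .
\end{equation}

\section{Scaling kernels of low rank}

\begin{theorem}\label{thm:rank}
Let $K$ and $\Kt$ be positive matrices with $\rank K\le r$ and $\|\log K-\log\Kt\|_\infty\le\delta$. The following hold for all positive marginals.
\begin{enumerate}
\item[(a)] $\|\log\Pi(K)-\log\Pi(\Kt)\|_\infty\le\delta+32r(e^{2\delta}-1)$.
\item[(b)] $\|\log\Pi(K)-\log\Pi(\Kt)\|_\infty\le4(r+\rank\Kt)\,\delta$.
\item[(c)] The derivative of the map $\log K\mapsto\log\Pi(K)$ at $K$ has operator norm at most $4r$ with respect to $\|\cdot\|_\infty$. The supremum of this norm over all such $K$ and all marginals is at least $3r$.
\end{enumerate}
\end{theorem}

We need two bounds on the current. The first has the better constant, and the second applies when the matrix is only approximately of low rank.

\begin{lemma}\label{lem:exact}
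If $P$ is positive and has rank at most $r$, then every current of $P$ satisfies $\|F\|_1\le4r-1$.
\end{lemma}
\begin{proof}
Let $\sigma(v)=1$ for $v\ge0$ and $\sigma(v)=-1$ for $v<0$. Define a square matrix, indexed by the rows of $P$, by
\[
T_{il}=\sum_jF_{ij}\,\sigma(\phi_l-\psi_j).
\]
Then $\tr T=\|F\|_1$. Since $F=\diag(\phi)P-P\diag(\psi)$, we have $\rank T\le\rank F\le2r$. As $\phi_s$ is the largest voltage, column $s$ of $T$ equals $F\bone=\be_s$. Deleting row $s$ and column $s$ therefore leaves a matrix $T'$ with $\rank T'\le2r-1$ and $\tr T'=\|F\|_1-1$.

Now consider
\[
R_{il}=\sum_jF_{ij}\big[\sigma(\phi_l-\psi_j)-\sigma(\phi_l-\phi_i)\big].
\]
Every summand is nonnegative, because $\sigma$ is nondecreasing. Also
\[
\sum_iR_{il}=\sigma(\phi_l-\psi_t)-\sigma(\phi_l-\phi_s)\le2 .
\]
For $i\ne s$, row $i$ of $F$ sums to zero, so $T_{il}=R_{il}$. Thus $T'$ is nonnegative with column sums at most $2$, and its eigenvalues have modulus at most $2$. At most $2r-1$ of them are nonzero, so $\tr T'\le4r-2$.
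\end{proof}

\begin{lemma}\label{lem:robust}
Let $P$ be positive, and suppose that $G\le P\le\lambda G$ for a positive matrix $G$ of rank at most $r$. Then every current of $P$ satisfies $\|F\|_1\le64\lambda r$.
\end{lemma}
\begin{proof}
Let $H_{ij}=G_{ij}(\phi_i-\psi_j)$ and $L=\|H\|_1$. Then $\rank H\le2r$ and $|H_{ij}|\le|F_{ij}|\le\lambda|H_{ij}|$. It suffices to prove $L\le64r$.

Put $a_i=\sum_j|H_{ij}|$ and $b_j=\sum_i|H_{ij}|$, and discard the zero rows and columns of $H$. By the Cauchy--Schwarz inequality, the matrix $(H_{ij}/\sqrt{a_ib_j})$ has spectral norm at most $1$. Its squared Frobenius norm is therefore at most its rank:
\begin{equation}\label{eq:frob}
\sum_{ij}\frac{H_{ij}^2}{a_ib_j}\le2r .
\end{equation}
Define the span of an edge by $\ell_e=\sum_{k:\,\psi_k\in I_e}b_k$, and call $e$ \emph{short} if $\ell_e\le4$. Lemma~\ref{lem:cut} gives $\sum_e|H_e|\ell_e\le2\sum_kb_k=2L$. Hence $\sum_{e\text{ short}}|H_e|\ge L/2$.

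Fix a row $i$, and consider the columns $j$ for which $(i,j)$ is short and $\psi_j\ge\phi_i$. The longest of their intervals $I_{ij}$ contains all their voltages, so their weights $b_j$ sum to at most $4$. The same is true below $\phi_i$. Thus $\sum_{(i,j)\text{ short}}a_ib_j\le8L$. By Cauchy--Schwarz and~\eqref{eq:frob}, $(L/2)^2\le2r\cdot8L$, as required.
\end{proof}

Lemma~\ref{lem:robust} also applies to general Lipschitz costs. Suppose that $c$ is $1$-Lipschitz in $x$ on a metric space, and that $N$ balls of radius $1/\eta$ cover the points $x_i$. Moving each $x_i$ to the center of its ball changes the kernel by a factor of at most $e$ and leaves at most $N$ distinct rows. The entrywise condition number is therefore $O(N)$.

\subsection{Proof of Theorem~\ref{thm:rank}}

\paragraph{Upper bounds.}
By Lemma~\ref{lem:diff}, the norm in (c) equals $\max_{s,t}\|\be_s\be_t^\top-F\|_1$. This is at most $4r$ by Lemma~\ref{lem:exact}.

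For (a), interpolate linearly between $\log K$ and $\log\Kt$, so that $\|E\|_\infty\le\delta$. If $\Pi(K(u))=D_1K(u)D_2$, then Lemma~\ref{lem:robust} applies with $G=e^{-u\delta}D_1KD_2$ and $\lambda=e^{2u\delta}$. Hence $|\frac{d}{du}\log P_{st}|\le\delta(1+64re^{2u\delta})$. Integrating over $[0,1]$ proves (a).

For (b), take $K(u)=(1-u)K+u\Kt$, which has rank at most $r'=r+\rank\Kt$. Then
\[
E_{ij}=h_u(\Kt_{ij}/K_{ij}),\qquad\text{where}\quad h_u(v)=\frac{v-1}{1-u+uv}.
\]
The function $h_u$ is increasing, and $\int_0^1h_u(v)\,du=\log v$. The entries of $\be_s\be_t^\top-F$ sum to zero, so we may subtract any constant from $E$. This gives
\[
\Big|\frac{d}{du}\log P_{st}\Big|\le4r'\cdot\frac{h_u(e^\delta)-h_u(e^{-\delta})}{2},
\]
and the right side integrates to $4r'\delta$.

\paragraph{Lower bound.}
Take a path $v_0,\dots,v_{3r}$ whose even vertices are rows and whose odd vertices are columns, and let $\theta\in(0,1)$. For $0\le k<r$, give the three edges from $v_{3k}$ to $v_{3k+3}$ the weights $1,\theta^{-1},1$, and give the chord $v_{3k}v_{3k+3}$ the weight $\theta$. These four entries form a $2\times2$ block of rank one. The whole matrix is thus a sum of $r$ nonnegative matrices of rank one.

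Let $s=v_0$, and let $t$ be the last column on the path. The unit flow along the path has energy at most $3r$, so the current on each chord is at most $\sqrt{3r\theta}$ in absolute value. As $\theta\to0$, the current therefore converges to the flow along the path. That flow uses at least $3r-1$ edges, none of which is $(s,t)$. So the limit of $\|\be_s\be_t^\top-F\|_1$ is at least $3r$.

Finally, perturb the rank-one factors slightly to make them positive. By continuity this changes $F$ arbitrarily little. After normalization, the resulting matrix is its own Sinkhorn projection for its own marginals. \qed

\section{Sharp stability for the quadratic cost}

In this section $c(x,y)=\|x-y\|^2$, $\eta\ge1$ and $\Lambda=1+2\sqrt\eta$. A \emph{Gaussian kernel matrix} has entries $e^{-\eta\|x_i-y_j\|^2}$ for points $x_i,y_j\in\ball$, which need not be distinct.

\begin{theorem}\label{thm:gauss}
Let $\p,\q,\tilde\p,\tilde\q$ be arbitrary distributions on $\ball$.
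\begin{enumerate}
\item[(a)] If $\tilde c$ is continuous and $\|\tilde c-c\|_\infty\le1/\eta$, then
\[
\|U_{\tilde c,\p,\q}-U_{c,\p,\q}\|_\infty\le67\Lambda^d\,\|\tilde c-c\|_\infty .
\]
Likewise, if $K$ is a Gaussian kernel matrix and $\|\log K-\log\Kt\|_\infty\le\delta\le1$, then $\|\log\Pi(K)-\log\Pi(\Kt)\|_\infty\le66\Lambda^d\delta$ for all positive marginals.
\item[(b)] With no restriction on the size of the perturbation,
\[
\|U_{c,\tilde\p,\tilde\q}-U_{c,\p,\q}\|_\infty\le800\Lambda^{d-1}\big(W_\infty(\p,\tilde\p)+W_\infty(\q,\tilde\q)\big).
\]
\item[(c)] For each fixed $d$, as $\eta\to\infty$, the best constants in (a) are $\Omega(\eta^{d/2})$ and the best constant in (b) is $\Omega(\eta^{(d-1)/2})$. This holds even when $\p=\q$.
\end{enumerate}
\end{theorem}

The main step bounds the current on a set of edges that have shortcuts between them. We measure a shortcut between $e=(i,j)$ and $e'=(l,k)$ by the cross ratio
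\[
\kappa(e,e')=\frac{P_{ik}P_{lj}}{P_{ij}P_{lk}},
\]
which is unchanged by diagonal scaling.

\begin{defin}
A \emph{link} is a single edge, or a pair of edges in the same row. A family of links $h$ with weights $w(h)\ge0$ is \emph{carried by} a current $F$ if $w_e:=\sum_{h\ni e}w(h)\le|F_e|$ for every edge $e$.
\end{defin}

\begin{lemma}\label{lem:shortcut}
Let a family of links be carried by a current $F$ of a positive matrix, and let $\lambda>0$. Suppose that for any two links $h,h'$ in the family, there are $e\in h$ and $e'\in h'$ with $\kappa(e,e')\ge\lambda^{-2}$. Then the total weight $w$ of the family is at most $24+2\lambda$.
\end{lemma}
\begin{proof}
We may assume $w\ge4$. The set $I_h=\bigcup_{e\in h}I_e$ is an interval, since the edges of a link share a row. Let $\tau$ be a weighted median of the left endpoints of these intervals. By Lemma~\ref{lem:cut}, the links with $\tau\in I_h$ have total weight at most $2$. So the links lying strictly below $\tau$ have weight at least $w/2-2$, and so do those lying strictly above. Applying the hypothesis to one link from each side gives
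\begin{equation}\label{eq:pairs}
(w/2-2)^2\le\sum w_ew_{e'},
\end{equation}
where the sum is over pairs with $I_e$ strictly below $\tau$, $I_{e'}$ strictly above $\tau$, and $\kappa(e,e')\ge\lambda^{-2}$. For such a pair, let $\alpha$ and $\beta$ be the lengths of $I_e$ and $I_{e'}$, and let $\gamma$ be the distance between them.

First consider the pairs with $\gamma<\min(\alpha,\beta)$. If $\alpha\le\beta$, then $I_{e'}$ contains the point $\max I_e+\alpha$, which depends only on $e$. If $\beta<\alpha$, then $I_e$ contains the point $\min I_{e'}-\beta$, which depends only on $e'$. Charge each pair to its shorter edge. By Lemma~\ref{lem:cut}, these pairs contribute at most $2\sum_ew_e\le4w$ to~\eqref{eq:pairs}.

Next consider the pairs with $\gamma\ge\min(\alpha,\beta)$, and write $e=(i,j)$ and $e'=(l,k)$. The product $|\phi_i-\psi_k|\,|\phi_l-\psi_j|$ equals either $\gamma(\alpha+\gamma+\beta)$ or $(\alpha+\gamma)(\gamma+\beta)$. In both cases it is at least $\alpha\beta$. Therefore
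\[
|F_{ik}|\,|F_{lj}|\ge\kappa(e,e')\,|F_e|\,|F_{e'}|\ge\lambda^{-2}w_ew_{e'} .
\]
Here $\phi_i<\tau<\psi_k$ and $\psi_j<\tau<\phi_l$. So these pairs contribute at most
\[
\lambda^2\Big(\sum_{\phi_i<\tau<\psi_k}|F_{ik}|\Big)\Big(\sum_{\psi_j<\tau<\phi_l}|F_{lj}|\Big)\le\lambda^2,
\]
because the two sums add up to at most $2$ by Lemma~\ref{lem:cut}.

We have shown that $(w/2-2)^2\le4w+\lambda^2$. Hence $w\le12+\sqrt{128+4\lambda^2}\le24+2\lambda$.
\end{proof}

\begin{lemma}\label{lem:volume}
Let $K$ be a Gaussian kernel matrix, and let $\|\log K'-\log K\|_\infty\le1$. Every current $F$ of a positive diagonal scaling of $K'$ satisfies $\|F\|_1\le65\Lambda^d$, as well as
\[
\sum_i\Big\|\sum_jF_{ij}(y_j-x_i)\Big\|\le392\Lambda^{d-1},\qquad
\sum_j\Big\|\sum_iF_{ij}(y_j-x_i)\Big\|\le392\Lambda^{d-1}.
\]
\end{lemma}
\begin{proof}
Let $\rho=\eta^{-1/2}$. For a link $h$, let $S_h$ be the convex hull of $\{x_i+y_j:(i,j)\in h\}$. This is a point or a segment in $2\ball$.

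Suppose that $S_h$ and $S_{h'}$ meet a common ball of radius $\rho$, where $h$ lies in row $i$ and $h'$ in row $l$. Then $\|(x_i-x_l)+(\bar y-\bar y')\|\le2\rho$ for some convex combinations $\bar y$ and $\bar y'$ of the column points of $h$ and $h'$. The inequality $\langle a,b\rangle\le\|a+b\|^2/4$ gives $\langle x_i-x_l,\bar y-\bar y'\rangle\le\rho^2$. By linearity, there are edges $(i,j)\in h$ and $(l,k)\in h'$ with $\langle x_i-x_l,y_j-y_k\rangle\le\rho^2$. Their cross ratio in $K$ is
\[
\exp\big(-2\eta\langle x_i-x_l,y_j-y_k\rangle\big)\ge e^{-2},
\]
so their cross ratio in $K'$ is at least $e^{-6}$.

Now take any family carried by $F$. By Lemma~\ref{lem:shortcut}, the links for which $S_h$ meets a given ball of radius $\rho$ have total weight at most $24+2e^3\le65$. Integrating over the center of the ball gives
\begin{equation}\label{eq:volume}
\sum_hw(h)\vol(S_h+\rho\ball)\le65\,\omega_d(2+\rho)^d,
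\end{equation}
where $\omega_d=\vol(\ball)$ and $\omega_0=1$. For the family of all single edges, with weights $|F_e|$, this reads $\|F\|_1\le65\Lambda^d$.

For the second bound, we pair the current entering each row with the current leaving it. For $i\ne s$, put $\theta_i=\sum_jF_{ij}^+=\sum_jF_{ij}^-$. Whenever $F_{ij}>0>F_{ik}$, give the link $\{(i,j),(i,k)\}$ the weight $w_{ijk}=F_{ij}^+F_{ik}^-/\theta_i$. This family is carried by $F$, and
\[
\sum_jF_{ij}(y_j-x_i)=\sum_{j,k}w_{ijk}(y_j-y_k)\qquad(i\ne s).
\]
For such a link, $S_h+\rho\ball$ contains a cylinder of volume $\omega_{d-1}\rho^{d-1}\|y_j-y_k\|$. Since $\omega_d\le2\omega_{d-1}$ and $\rho\le1$, inequality~\eqref{eq:volume} gives
\[
\sum_{i,j,k}w_{ijk}\|y_j-y_k\|\le130(2+\rho)\Lambda^{d-1}\le390\Lambda^{d-1}.
\]
Row $s$ of $F$ is a probability vector, so it contributes at most $2$. This proves the second bound. The third follows by transposition.
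\end{proof}

For the lower bounds we use a long curve that fits in a small cube and whose distant parts stay apart. It is constructed in Appendix~\ref{app:curve}.

\begin{lemma}\label{lem:curve}
For each $d$ there is a constant $C_d$ with the following property. For every integer $M\ge1$, there are an integer $N\ge3^{dM}-1$ and a unit-speed polygonal curve $\Gamma:[0,N]\to[0,2\cdot3^M]^d$, turning only at integer times, such that for all $a,b\in[0,N]$,
\[
|a-b|\le C_d(D+D^{2d}),\qquad\text{where }D=\|\Gamma(a)-\Gamma(b)\|.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:gauss}}

\paragraph{Upper bounds.}
We may assume that all distributions are finitely supported; see Appendix~\ref{app:limit}. Write $U$ and $\tilde U$ for the original and perturbed potentials, and $\tilde x_i,\tilde y_j$ for the perturbed atoms. In (a) the atoms do not move. In (b) we have $\tilde c=c$, and we split the atoms according to $W_\infty$-optimal couplings. The weights are then unchanged, and
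\[
\|\tilde x_i-x_i\|\le\alpha:=W_\infty(\p,\tilde\p),\qquad\|\tilde y_j-y_j\|\le\beta:=W_\infty(\q,\tilde\q).
\]

We first reduce to the atoms. By~\eqref{eq:sch}, the number $f(x)-\tilde f(x)$ lies between the minimum and the maximum over $j$ of $\tilde g(\tilde y_j)-g(y_j)-\tilde c(x,\tilde y_j)+c(x,y_j)$. The analogous statement holds for $g(y)-\tilde g(y)$. Adding the two gives
\begin{equation}\label{eq:extend}
\|\tilde U-U\|_\infty\le\max_{s,t}|\tilde U(\tilde x_s,\tilde y_t)-U(x_s,y_t)|+
\begin{cases}2\|\tilde c-c\|_\infty&\text{in (a)},\\4(\alpha+\beta)&\text{in (b)}.\end{cases}
\end{equation}

For (a), interpolate linearly between the logarithms of the two kernels. Lemma~\ref{lem:volume} gives $\|F\|_1\le65\Lambda^d$ along the whole path. The statement about $\Pi$ follows from Lemma~\ref{lem:diff}. The statement about $U$ follows from~\eqref{eq:dU} and~\eqref{eq:extend}, since $\|E\|_\infty\le\eta\|\tilde c-c\|_\infty$.

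For (b), move the points along straight lines with velocities $\xi_i=\tilde x_i-x_i$ and $\zeta_j=\tilde y_j-y_j$. Every intermediate kernel is Gaussian, and
\[
E_{ij}=2\eta\,\langle y_j(u)-x_i(u),\,\xi_i-\zeta_j\rangle .
\]
Lemma~\ref{lem:volume} gives $|\langle F,E\rangle|\le784\,\eta\Lambda^{d-1}(\alpha+\beta)$. Now apply~\eqref{eq:dU} and~\eqref{eq:extend}.

\paragraph{Lower bounds.}
Let $A$ and $B$ be positive integers, to be chosen in terms of $d$ alone. Take the curve of Lemma~\ref{lem:curve}, set $n=BN$, and define
\[
v_i=B\,\Gamma(i/B),\qquad K_{ij}=e^{-\|v_i-v_j\|^2}\qquad(0\le i,j\le n).
\]
Consecutive points are at distance $1$. Since $B\ge1$, the lemma gives
\[
|i-j|\le C_d\big(\|v_i-v_j\|+\|v_i-v_j\|^{2d}\big).
\]
So the points are distinct, and $K_{ij}\le\exp(-a_d|i-j|^{1/d})$ for some $a_d>0$ that does not depend on $B$ or $M$.

Call an edge $(i,j)$ \emph{good} if $|i-j|\le A$ and the closed interval between $i$ and $j$ contains no multiple of $B$. Call it \emph{bad} otherwise. There are at most $2n/B$ multiples of $B$ in $[0,n]$. Choosing first $A$ and then $B$ large enough, we obtain
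\[
\sum_{(i,j)\text{ bad}}K_{ij}(i-j)^2\le4n\sum_{k>A}k^2e^{-a_dk^{1/d}}+\frac{2n}{B}A^2(2A+1)^2\le\frac n{100}.
\]

Let $F$ be the current of $K$ from row $0$ to column $n$. Its row and column sums give $\sum_{ij}F_{ij}(j-i)=n$. The unit flow along the path with edges $(0,1),(1,1),(1,2),\dots,(n-1,n)$ has energy at most $4n$, so $F$ does too. By Cauchy--Schwarz, $\sum_{\text{bad}}|F_{ij}||i-j|\le n/5$. Consequently,
\begin{equation}\label{eq:test}
\langle F,Z\rangle\ge n/2
\end{equation}
for every matrix $Z$ with $Z_{ij}=j-i$ on good edges and $|Z_{ij}|\le|i-j|$ on all edges.

Given a large $\eta$, choose the largest $M$ with $4\sqrt d\,B\,3^M\le\sqrt\eta$. Then $n=\Omega(\eta^{d/2})$. The points $x_i=y_i=v_i/\sqrt\eta$ lie in $\frac12\ball$, and their Gaussian kernel matrix is $K$. Give them the weights $\p=\q=K\bone/\|K\|_1$. Then $\Pi(K)$ is a scalar multiple of $K$, and so has current $F$.

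For (a), let $Z_{ij}=j-i$ on good edges and $Z_{ij}=0$ on bad edges. Extend these values to a continuous function $z$ on $\ball\times\ball$ with $\|z\|_\infty\le A$, and consider the costs $c+uz$. Then $E=-\eta Z$. By~\eqref{eq:dU} and~\eqref{eq:test}, the derivative of $U(x_0,y_n)$ at $u=0$ is at least $n/2$. Since $Z_{0n}=0$, the derivative of $\log\Pi(K(u))_{0n}$ is at least $\eta n/2$. Both constants in (a) are therefore at least $n/(2A)$.

For (b), move $x_i$ with velocity $\xi_i=v_{i+1}-v_i$ if $B\nmid i$, and $\xi_i=0$ otherwise. The points $y_j$ and $x_0$ stay fixed, and after time $u$ the first marginal has moved by at most $u$ in $W_\infty$. At $u=0$ we have $E=2\sqrt\eta\,Z$ with $Z_{ij}=\langle\xi_i,v_j-v_i\rangle$. The curve is straight between consecutive multiples of $B$, so~\eqref{eq:test} applies to $Z$. By~\eqref{eq:dU}, the derivative of $U(x_0,y_n)$ has absolute value at least $n/\sqrt\eta=\Omega(\eta^{(d-1)/2})$. \qed

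\section{Conclusion}

The entrywise sensitivity of Sinkhorn scaling is at most proportional to the rank of the kernel. For the quadratic cost in fixed dimension it is polynomial in the inverse temperature, with exponents that we have determined exactly.

One remaining question is the constant in Theorem~\ref{thm:rank}(c). Our example shows that $4r$ is correct for $r=1$, but we do not know the answer for larger $r$. A second question is whether a similar bound holds for tensor scaling, which corresponds to transport with three or more marginals. There the linearized problem is no longer an electrical network, and the voltage order on which our proofs rely has no evident substitute.

\appendix
\section{Deferred proofs}

\subsection{A Peano curve with gaps}\label{app:curve}

We first recall Peano's ordering of the $3^d$ unit subcubes of $[0,3]^d$. Consecutive subcubes share a facet. Each subcube has an entry corner and an opposite exit corner, and the exit of one is the entry of the next. The tour runs from $(0,\dots,0)$ to $(3,\dots,3)$.

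Such an ordering exists by induction on $d$. In the three layers given by the last coordinate, run the $(d-1)$-dimensional tour forward, backward and forward. Within each layer, cross the subcubes alternately upward and downward. A layer has an odd number of subcubes, so its tour ends at the top of the layer.

\begin{proof}[Proof of Lemma~\ref{lem:curve}]
We build curves $\Gamma_k$ of length $N_k$, each lying in a cube of side $\ell_k$ and joining two opposite corners. Let $\Gamma_0$ be a point. To form $\Gamma_{k+1}$, arrange $3^d$ cubes of side $\ell_k$ in a grid with gaps of width $2^k$. Visit them in Peano's order, traversing each by a reflected copy of $\Gamma_k$. Join the exit of each cube to the entry of the next by an axis-parallel segment across the gap, which we call a \emph{bridge}. Then
\[
\ell_{k+1}=3\ell_k+2^{k+1},\qquad N_{k+1}=3^dN_k+(3^d-1)2^k .
\]
Hence $\ell_k=2(3^k-2^k)$ and $3^{dk}-1\le N_k\le3\cdot3^{dk}$. We take $\Gamma=\Gamma_M$. Its segments have integer lengths, so it turns only at integer times.

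Fix $k\le M$. The curve $\Gamma$ consists of copies of $\Gamma_k$ and bridges between them. The cubes containing these copies form a product grid with gaps of width at least $2^k$. Each of these bridges joins two neighboring cubes, and no two cubes are joined twice.

Suppose that $D=\|\Gamma(a)-\Gamma(b)\|<2^k/3$. We claim that the two points lie on the same bridge, or that both lie within arclength $2^k/3$ of the same copy of $\Gamma_k$. Indeed, suppose one point is on a bridge, at distance at least $2^k/3$ from both ends. Then the corresponding coordinate of the other point lies in the same gap, so that point is on a parallel bridge. Its remaining coordinates lie in the same intervals of the grid, so the two bridges coincide. Otherwise, each point is within arclength $2^k/3$ of a copy of $\Gamma_k$. These two copies are less than $2^k$ apart, and so coincide. This proves the claim.

It follows that $D<2^k/3$ implies $|a-b|\le N_k+2^k\le4\cdot3^{dk}$. The last bound also holds for $k>M$, since $|a-b|\le N_M$. If $D\ge1/3$, take the least $k$ with $D<2^k/3$. Then $2^k\le6D$, and so $|a-b|\le4(6D)^{2d}$. If $D<1/3$, apply the claim with $k=0$. The points then lie on one segment, or on two segments that leave a common endpoint in perpendicular or opposite directions. In either case $|a-b|\le2D$.
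\end{proof}

\subsection{Reduction to finitely supported distributions}\label{app:limit}

Fix a continuous cost, and let $\p^{(k)}\to\p$ and $\q^{(k)}\to\q$ weakly. Normalize the corresponding potentials by $f_k(0)=0$. By~\eqref{eq:sch}, they inherit the modulus of continuity of the cost and are uniformly bounded. By the Arzel\`a--Ascoli theorem, every subsequence has a uniformly convergent subsequence. Its limit solves~\eqref{eq:sch} for $(\p,\q)$. Uniqueness then shows that $f_k(x)+g_k(y)$ converges uniformly to $U(x,y)$.

Theorem~\ref{thm:gauss}(a) therefore follows from the finitely supported case. For part (b), approximate a $W_\infty$-optimal coupling of $\p$ and $\tilde\p$ weakly by distributions on finite subsets of its support, and do the same for $\q$ and $\tilde\q$. The marginals of these approximations converge weakly, and their $W_\infty$ distances are no larger than the original ones. The inequality thus passes to the limit.

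\end{document}
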